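# Meta-Scheduling with Unstable Candidates: Optimal Regret and Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the cost of learning the best of several wireless schedulers from bandit feedback when some of them may destabilize the queues. Song, de Veciana and Shakkottai bounded both the regret and the expected number of dropped packets over $\tau$ slots by $O(\log^2\tau)$, or by $O(\log^{2+\delta}\tau)$ when their hyper-parameters are valid only for the best scheduler. Under weaker assumptions, we reduce both to $O(\log\tau)$, using only $O(\log\log\tau)$ interruptions. A single-user queue shows that these three orders are optimal. If packets may not be dropped, we reduce the regret from $O(\log^3\tau)$ to $O(\log\tau)$. Finally, for regret plus a price per undelivered packet, we find and attain the optimal coefficient of $\log\tau$ on non-degenerate instances where interruptions are not profitable in themselves. Where they are profitable, no finite optimal coefficient exists.

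**Index Terms**—Online Learning, Bandit Algorithms, Scheduling, Regenerative Processes, Asymptotic Optimality

## I. INTRODUCTION

Choosing a downlink scheduler online is difficult for two reasons. First, the best choice depends on traffic, channels and user preferences that are not known in advance. Second, a candidate under trial may be unstable, so the trial has to be stopped and its backlog disposed of.

Song, de Veciana and Shakkottai [1] modeled this as a bandit problem. Their *meta-scheduler* picks a scheduler whenever the queues empty. If the resulting cycle lasts too long, it interrupts the cycle and drops the backlog. Their main theorem bounds the regret and the packet loss by $O(\log^{2+\delta}\tau)$ for every $\delta>0$, and allows $\delta=0$ when the hyper-parameters are valid for every stable scheduler. The second logarithm comes from candidates that are unstable or violate the hyper-parameters. Each is charged for about $\log\tau$ trials of length up to about $\log\tau$.

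We show that this product is unnecessary. One very long cycle is already strong evidence against a scheduler, and so is a run of moderately long ones. We therefore give each scheduler a time allowance shared among its cycles, and suspend the scheduler when the allowance runs out. We then ask which mixture of short and long trials gives the required evidence most cheaply. The answer is the optimal coefficient of $\log\tau$.

### A. Contribution

- *Meta-scheduler:* We combine an upper confidence bound (UCB) with a token-bucket interruption rule. We need one exponential moment bound for the best scheduler, and no tail assumption on the others.
- *Optimal orders:* Theorem 1 and Corollary 1 give the bounds in the table. The packet-loss bound depends neither on reward gaps nor on how often unstable cycles diverge. Theorem 2 gives matching lower bounds for the first three rows.
- *Optimal constant:* Theorem 3 gives matching upper and lower bounds on the coefficient of $\log\tau$.

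| Quantity (in expectation) | Bound in [1] | This paper |
|---|---|---|
| Regret | $O(\log^{2+\delta}\tau)$ | $O(\log\tau)$ |
| Dropped packets | $O(\log^{2+\delta}\tau)$ | $O(\log\tau)$ |
| Interruptions | $O(\log^{1+\delta}\tau)$ | $O(\log\log\tau)$ |
| Regret when dropping is forbidden | $O(\log^{3+\delta}\tau)$ | $O(\log\tau)$ |

When every candidate is stable and satisfies the hyper-parameters, the explicit bounds of [1] are already logarithmic. In that case our packet-loss bound is $O(1)$.

### B. Related Work

**Learning to Schedule.** The closest work is [1], from which we take the model and the benchmark. The same authors learn continuous weights for hierarchical schedulers in [2]. Stahlbuhk et al. [3] apply time-outs to busy periods when some servers are too slow. They study queue-length regret, with free exploration while the queue is empty.

**Multi-armed Bandits.** Cayci et al. introduced renewal bandits with interruptions [4]. In [5] they obtain logarithmic regret for a finite menu of restart times, assuming finite moments for all arms. Without interruptions, [6] gives logarithmic upper and lower bounds that agree up to a constant factor in the Gaussian case. In our problem cycles may be infinite, every integer threshold is available, and dropped packets must also be controlled.

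Exact logarithmic constants go back to Lai and Robbins [7] and Graves and Lai [8]. Agrawal et al. [9] attain them for ordinary bandits under moment constraints. Our constant is a program of Graves–Lai type. It has infinitely many censored actions of random duration, so both directions need a separate proof. Ashutosh et al. [10] showed that unknown tail parameters force slightly super-logarithmic regret. Corollary 2 adapts their idea.

We also borrow the UCB principle [11], restarts at doubly exponential horizons [12], and the scheme of estimating an optimal allocation while keeping a fallback [13]. The bucket deficit is Page's CUSUM statistic [14]. The tests in Section V are e-variables, whose duality with relative entropy is developed in [15].

### C. Notation

We write $\wedge$ for minimum, $\mathbb 1$ for the indicator, and $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbb 1_{\mathcal E}]$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ may depend on the instance.

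## II. MODEL SETTINGS

### A. Traffic and Service Model

A base station serves $u$ users in slotted time. Arrivals and channel states are i.i.d. over slots, and each user receives at most $\bar a$ packets per slot. The candidate schedulers, or *arms*, form a set $\mathcal A=\{1,\dots,K\}$ with $K\ge2$.

### B. Regenerative Dynamics

A *cycle* starts with empty queues and ends when they next return to empty. Let $C\in\{1,2,\dots,\infty\}$ be its length. Let $V_l$ be the reward of its first $C\wedge l$ slots, and $B_l$ the backlog after those slots. We scale rewards so that the constant $\bar r$ of [1, Assumption 1] equals one. Thus

$$0\le V_1\le V_2\le\cdots,\quad V_l\le C\wedge l,\quad V_l=V_C\ \ (l\ge C),\quad 0\le B_l\le\bar aul\,\mathbb 1_{\{C>l\}}.\tag{1}$$

Write $U=V_C$ for a finite cycle. Each cycle of arm $k$ is drawn from a law $P_k$, independently of the past. An *instance* is a family $(P_k)$ of laws obeying (1).

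Arm $k$ is *stable* if $\mathbb E_kC<\infty$, and its reward rate is then $r^{(k)}=\mathbb E_kU/\mathbb E_kC$. The stable and unstable arms form the sets $\mathcal A^s$ and $\mathcal A^u$. As in [1], a unique stable arm $k^*$ has the largest rate $r^*$. We write $\mathbb E_*$ for $\mathbb E_{k^*}$.

**Assumption 1.** *Numbers $\theta>0$ and $\mu\ge1$ are known such that $\mathbb E_*e^{\theta(C-\mu)}\le1$.*

Let $\mathcal M$ be the set of laws of $(C,V)$ satisfying this inequality. Put $\mathcal A_0=\{k:P_k\in\mathcal M\}$ and $\sigma=\max(\mu,1/\theta)$. Jensen's and Markov's inequalities give, for $Q\in\mathcal M$ and real $l\ge0$,

$$\mathbb E_QC\le\mu,\quad \mathbb E_Qe^{C/\sigma}\le e,\quad \mathbb E_QC^2\le4\sigma^2,\quad \mathbb E_Q[C;C>l]\le(l+\theta^{-1})e^{-\theta(l-\mu)}.\tag{2}$$

**Remark 1.** The assumptions of [1] imply ours. In the notation of [1], any arm satisfying its Assumption 3 has $\mathbb P(C>\mu_{\max}+\nu^2/\alpha+y)\le2e^{-y/(2\alpha)}$ for $y>0$. Integration shows that the arm belongs to our $\mathcal A_0$ with
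$$\theta=1/(4\alpha),\qquad\mu=\mu_{\max}+\nu^2/\alpha+4\alpha\log3.$$
Unlike [1], we also allow heavy-tailed and null-recurrent suboptimal arms.

### C. Meta-Scheduler, Feedback and Interruptions

Before each cycle, an *admissible meta-policy* chooses an arm $k$ and a threshold $l\in\{1,2,\dots,\infty\}$. It may use past feedback and independent randomness. If $C>l$, the cycle is interrupted after $l$ slots and $B_l$ packets are dropped. The feedback is
$$Z_l=(C\wedge l,\ V_l,\ \mathbb 1_{\{C>l\}}).$$

### D. Regret

Let $\mathrm{Rew}_\pi[\tau]$ be the reward of $\pi$ in the first $\tau$ slots. The benchmark $\pi^{\rm opt}$ always plays $(k^*,\infty)$, and
$$\mathrm{Reg}[\tau]=\mathbb E\,\mathrm{Rew}_{\pi^{\rm opt}}[\tau]-\mathbb E\,\mathrm{Rew}_\pi[\tau].$$
Over the same slots, $D[\tau]$ counts dropped packets, $I[\tau]$ counts interruptions, and $T_k[\tau]$ counts slots given to arm $k$.

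**Definition 1** (Uniformly Good Meta-Policy). *A meta-policy is uniformly good on a set of instances if, on each of them, $\mathbb ET_k[\tau]=o(\tau^a)$ for all $k\ne k^*$ and $a>0$. By default, the set consists of all instances satisfying Assumption 1 for the given $(\theta,\mu)$.*

## III. UCB META-SCHEDULER WITH TOKEN BUCKETS

The meta-scheduler works in epochs and starts each one with fresh statistics. Every arm has a bucket of tokens. It pays one token per slot and earns $\mu$ tokens per completed cycle. The procedure below also accepts caps on the indices, which are used only in Section V.

**Procedure** $\mathrm{Epoch}(n,(\rho_k)_{k\in\mathcal A})$, for $n\ge2$

1. Set $x=3\log n$, $L=\mu+x/\theta$ and $b(s)=\sigma(\sqrt{8sx}+x)$. Make every arm active, with no samples and $W_k=L$ tokens.
2. Repeat for $n$ cycles:
   - **Arm decision.** An active arm $k$ with samples $(C_i,U_i)_{i\le s}$ has index
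   $$\rho_k\wedge\frac{\sum_{i\le s}U_i+b(s)}{\sum_{i\le s}C_i},$$
   where the fraction is $\infty$ for $s=0$. Choose an active arm $k$ of largest index.
   - **Interruption decision.** Use the threshold $\lfloor W_k\rfloor$.
   - **Update.** If the cycle is interrupted, suspend $k$ for the rest of the epoch. Otherwise record the sample and set $W_k\leftarrow L\wedge(W_k-C+\mu)$.
   - If no arm is active, play $(1,\lfloor L\rfloor)$ instead of the steps above.

**Algorithm 1.** For $j=1,2,\dots$, run $\mathrm{Epoch}$ with $n_j=2^{2^j}$ and all caps equal to $\infty$.

We always have $1\le\mu\le W_k\le L$. Hence the thresholds are valid, and an epoch lasts at most $nL$ slots.

## IV. MAIN RESULTS AND DISCUSSION

### A. Analysis of Key Design Choices

*1) Token Bucket:* An active arm can spend at most $x/\theta+s\mu$ slots on its first $s$ cycles. The number of trials and the largest threshold thus enter the analysis as a sum, whereas in [1] they enter as a product.

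*2) Suspension:* The optimal arm is interrupted in an epoch with probability at most $n^{-2}$. A single interruption therefore justifies suspension, and no separate stability indicator is needed.

*3) Exploration Bonus:* Let $X=r^*C-U$. The fraction in the index is at least $r^*$ exactly when $\sum_{i\le s}X_i\le b(s)$. Every recorded sample is a complete cycle, so no truncation correction is needed.

The bonus uses $\sigma$ only through $\mathbb E_*e^{|X|/\sigma}\le e$. If $\bar r$ is unknown, such a constant can be computed from the hyper-parameters of [1], because $|X|\le r_{\max}C+U$. Only the constants in Theorem 1 then change.

### B. Main Results

For stable $k\ne k^*$, let $\delta_k=\mathbb E_kX=(r^*-r^{(k)})\mathbb E_kC>0$. Let $M_k$ be the least positive integer with $\mathbb E_k[X\wedge M_k]\ge\delta_k/2$. For unstable $k$, let $M_k$ be the least positive integer with $\mathbb E_k[C\wedge M_k]\ge2\mu$. These integers exist by monotone convergence, and the algorithm does not use them.

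The *shortfall* of a slot is $r^*$ minus its reward. Within one epoch, define:

- $H_k$, the number of slots given to arm $k$;
- $R_k$, the largest total shortfall of arm $k$ over any initial segment of the epoch, so that $0\le R_k\le H_k$;
- $Y$, the sum of the full lengths $C$ of the interrupted cycles of $k^*$.

**Lemma 1.** *Under Assumption 1, an epoch with any fixed caps has an event $\mathcal F$ with $\mathbb P(\mathcal F)\le2n^{-2}$ for which the following hold.*

*(1) Outside $\mathcal F$, arm $k^*$ is not interrupted and no arm is interrupted twice. Each arm in $\mathcal A_0$ is interrupted with probability at most $n^{-2}$. Also $\mathbb EY\le3L/n$.*

*(2) For unstable $k$, we have $\mathbb E[H_k;\mathcal F^c]\le2x/\theta+M_k$.*

*(3) Suppose $\rho_{k^*}\ge r^*$. Outside $\mathcal F$, no arm with $\rho_k<r^*$ is played. For stable $k\ne k^*$, with $y_k=8\sigma^2x/\delta_k+\sigma x$,*
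$$\mathbb E[R_k;\mathcal F^c]\le2y_k+M_k+L,\qquad \mathbb E[H_k;\mathcal F^c]\le\frac{4(y_k+M_k)}{\delta_k}\,\mathbb E_kC.$$

The proof bounds the number of plays of each suboptimal arm by a first-passage time of a random walk. It is given in Appendix B. Summing over epochs gives our main theorem.

**Theorem 1.** *Let Assumption 1 hold. For $\tau\ge2$, put*
$$J=1+\log_2\log_2\tau,\qquad K_0=|\mathcal A\setminus\mathcal A_0|,\qquad \Gamma(\tau)=K_0\Big(\frac{12\log\tau}{\theta}+\mu J\Big)+4K\sigma.$$
*Algorithm 1 has the following properties.*

*(1) $\mathbb ED[\tau]\le\bar au\,\Gamma(\tau)$ and $\mathbb EI[\tau]\le K_0J+K$.*

*(2) The regret satisfies*
$$\mathrm{Reg}[\tau]\le\sum_{k\in\mathcal A^u}\Big[\frac{24\log\tau}{\theta}+M_kJ\Big]+\sum_{k\in\mathcal A^s\setminus\{k^*\}}\Big[\Big(\frac{192\sigma^2}{\delta_k}+36\sigma\Big)\log\tau+(M_k+\sigma)J\Big]+18\sigma^2.$$

The proof is in Appendix C.

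**Remark 2.** Suppose $p_k=P_k(C=\infty)>0$. The regret bound of [1] charges arm $k$ a term of order $p_k^{-2}\log^2\tau$. Here $M_k\le\lceil2\mu/p_k\rceil$, so $p_k$ enters only through a term of order $p_k^{-1}\log\log\tau$.

If dropping is forbidden, we follow [1] and let a default scheduler empty the queues after each interruption. We require that, under this scheduler, the queue vector $\mathbf q[t]$ is a Markov chain that reaches $\mathbf 0$ in finite mean time from every state, and that
$$\mathbb E\big[\|\mathbf q[t+1]\|_2^2\mid\mathbf q[t]\big]\le\|\mathbf q[t]\|_2^2+b_0-\epsilon\|\mathbf q[t]\|_2\tag{3}$$
for some $b_0,\epsilon>0$. This is the standard drift inequality for MaxWeight inside the capacity region [16].

**Corollary 1.** *With such a default scheduler, Algorithm 1 drops no packets. Its regret bound increases by at most $\kappa\Gamma(\tau)$ for a constant $\kappa$, and remains $O(\log\tau)$.*

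The tail parameters can be removed at an arbitrarily small cost.

**Corollary 2.** *Let $\psi\ge1$ be nondecreasing and unbounded. Run epoch $j$ with $\mu=1/\theta=\sqrt{\psi(j)}$. If the optimal arm's cycle length has some finite exponential moment, then $\mathrm{Reg}[\tau]$ and $\mathbb ED[\tau]$ are at most $O(\psi(\tau)\log\tau)$. Conversely, any meta-policy that is uniformly good on all instances with bounded cycles has $\mathrm{Reg}[\tau]/\log\tau\to\infty$ on one of them.*

Both corollaries are proved in Appendix D.

For the lower bounds, consider the following system $\Sigma_q$. One user has Bernoulli$(1/2)$ arrivals. The channel can always carry a packet, and is *good* with probability $q$.

- Arm 1 sends each packet in its arrival slot and earns $1/2$ per packet.
- Arm 2 sends one waiting packet in each good slot, sends nothing in other slots, and earns $1$ per packet.

In $\Sigma_{7/8}$, arm 2 is stable and optimal. In $\Sigma_{1/8}$, its queue is transient. All stable cycles have exponential tails, so both systems satisfy the assumptions of [1] with common hyper-parameters.

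**Theorem 2.** *Suppose an admissible meta-policy has regret $O(\sqrt\tau)$ in both $\Sigma_{1/8}$ and $\Sigma_{7/8}$. Then in $\Sigma_{1/8}$,*
$$\mathrm{Reg}[\tau]=\Omega(\log\tau),\qquad\mathbb ED[\tau]=\Omega(\log\tau).$$
*If also $\mathbb ED[\tau]=O(\log\tau)$ there, then $\mathbb EI[\tau]=\Omega(\log\log\tau)$.*

The proof is in Appendix E. It applies even if the meta-policy knows that it faces one of these two systems.

## V. EXTENSION: THE OPTIMAL CONSTANT

Fix a price $w\ge0$ per undelivered packet. Let $D^+[\tau]$ be $D[\tau]$ plus the backlog at time $\tau$, and define
$$\mathrm{Loss}[\tau]=\mathrm{Reg}[\tau]+w\,\mathbb ED^+[\tau].$$
For $w=0$ this is the regret. In this section the meta-scheduler also sees how many packets it drops. Our algorithm ignores this count when $w=0$.

The expected cost of the decision $(k,l)$ is
$$g_k(l)=d_k(l)+w\,\mathbb E_kB_l,\qquad d_k(l)=\mathbb E_k[r^*(C\wedge l)-V_l].$$
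Let $\mathcal M(\rho)=\{Q\in\mathcal M:\mathbb E_Q[U-\rho C]\ge0\}$. Let $\mathrm{KL}_{k,l}(Q)$ be the relative entropy of the law of $Z_l$ under $P_k$ with respect to its law under $Q$. For $k\ne k^*$, define
$$c_k=\inf\Big\{\sum_l\eta_lg_k(l)\ :\ \sum_l\eta_l\,\mathrm{KL}_{k,l}(Q)\ge1\ \text{ for all }Q\in\mathcal M(r^*)\Big\}.\tag{4}$$
The infimum is over finitely supported nonnegative sequences $(\eta_l)_{l\ge1}$, with $0\cdot\infty=0$.

To attain (4), we use certificates that an arm is suboptimal. For each $l$, fix a countable set $\Phi_l$ that is uniformly dense among continuous functions on the compact range of $Z_l$.

**Definition 2** (Test). *A test consists of a rational level $\rho\le1$, an integer $m\ge1$, positive rationals $\eta_1,\dots,\eta_m$ and functions $\varphi_l\in\Phi_l$, such that*
$$\Lambda(Q):=\sum_{l\le m}\eta_l\log\mathbb E_Qe^{\varphi_l(Z_l)}\le0\quad\text{for all }Q\in\mathcal M(\rho).\tag{5}$$
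*Its size is $\sum_{l\le m}(1+\eta_l)(l+\|\varphi_l\|_\infty)$. On arm $k$, its gain is $\sum_l\eta_l\mathbb E_k\varphi_l(Z_l)$ and its cost is $\sum_l\eta_lg_k(l)$.*

There are countably many tests. Fix an enumeration, which depends only on $(\theta,\mu)$.

**Algorithm 2.** In stage $j=1,2,\dots$, set $m_j=\lceil\log(j+1)\rceil$, $h_j=3j^2$ and $n_j=\lceil e^{j^3}\rceil$.

1. **Pilot.** Play every pair $(k,l)$ with $l\le m_j$ for $j$ cycles. Write $\hat{\mathbb E}_k$ for the resulting averages. Let $\hat r$ be the largest ratio $\hat{\mathbb E}_kV_{m_j}/\hat{\mathbb E}_k[C\wedge m_j]$ among arms with $\hat{\mathbb E}_k[C\wedge m_j]\le\mu+1$. If there is no such arm, set $\hat r=-\infty$. Estimate gains and costs using $\hat{\mathbb E}_k$ and $\hat r$.
2. **Testing.** A test is *eligible* for arm $k$ if it is among the first $m_j$ tests, has size at most $m_j$, has level $\rho\le\hat r-1/m_j$, and has estimated gain at least $1+1/m_j$.
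   - For each arm with an eligible test, choose one of least estimated cost.
   - For each $l\le m$, play $(k,l)$ for $\lceil\eta_lh_j\rceil$ new cycles. Let $S$ be the sum of $\varphi_l(Z_l)$ over all these cycles.
   - If $S\ge h_j$, set $\zeta_{k,j}=\rho$. If $S<h_j$, or no test is eligible, set $\zeta_{k,j}=\infty$.
3. **Epoch.** Run $\mathrm{Epoch}$ with $n=n_j$ and caps $\rho_k=\max_{\sqrt j\le i\le j}\zeta_{k,i}$.

**Theorem 3.** *Let Assumption 1 hold.*

*(1) Algorithm 2 is uniformly good. Each $c_k$ lies in $[-\infty,\infty)$, and*
$$\limsup_{\tau\to\infty}\frac{\mathrm{Loss}[\tau]}{\log\tau}\le\sum_{k\ne k^*}c_k.$$

*(2) If $r^*<1$ and $g_k(l)\ge0$ for all arms $k$ and all $l$, every uniformly good meta-policy satisfies*
$$\liminf_{\tau\to\infty}\frac{\mathrm{Loss}[\tau]}{\log\tau}\ge\sum_{k\ne k^*}c_k.$$

*(3) If some $g_k(l)$ is negative, some uniformly good meta-policy has $\mathrm{Loss}[\tau]/\log\tau\to-\infty$.*

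The proof is in Appendix F. Its upper bound converts feasible points of (4) into tests. Its lower bound constructs one alternative law that is costly to exclude at all thresholds simultaneously.

**Remark 3.** The condition $g_k(l)\ge0$ says that repeated interruption, after paying for lost packets, does not beat the benchmark. It holds for every $w\ge0$ in $\Sigma_{1/8}$. The condition $r^*<1$ excludes only an optimal arm with the largest rate that (1) permits.

**Remark 4.** Part (2) concerns meta-policies that treat the arms as black boxes and rely only on Assumption 1. Further knowledge of the system may lower the constant. Algorithm 2 establishes attainability, and we do not claim that it is computationally efficient or shares the interruption bound of Algorithm 1.

## VI. CONCLUSION

Unstable candidates need not raise the order of regret in meta-scheduling. Token buckets give logarithmic regret and packet loss with doubly logarithmically many interruptions, and these orders are optimal. The program (4) gives the best leading constant under the conditions of Theorem 3. Attaining that constant with a light-weight algorithm remains open.

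## APPENDIX A: PRELIMINARIES

We use the following standard facts.

- **Ville's inequality.** A nonnegative supermartingale starting at one ever exceeds $e^x$ with probability at most $e^{-x}$.
- **Hoeffding's inequality.** A sum of $s$ independent variables in $[-M,M]$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2sM^2)}$. The same bound holds for the lower tail.
- **First passage.** Let $\xi_i\le M$ be i.i.d. and integrable, with mean at least $d>0$. For $y\ge0$, the time $N=\min\{s:\sum_{i\le s}\xi_i>y\}$ satisfies $\mathbb EN\le(y+M)/d$. This follows from Wald's identity at $N\wedge t$, letting $t\to\infty$.
- **Variational formula** [17]. On a compact metric space, with $\varphi$ ranging over continuous functions,
$$\mathrm{KL}(P\|Q)=\sup_\varphi\{\mathbb E_P\varphi-\log\mathbb E_Qe^\varphi\}=\sup_\varphi\{\mathbb E_P\varphi+1-\mathbb E_Qe^\varphi\}.\tag{6}$$
The second form follows by optimizing an additive constant.
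- **Minimax theorem** [18]. Let a real function $F(a,b)$ be convex and lower semicontinuous in $a$ on a compact convex set. Let it be concave and upper semicontinuous in $b$ on a convex set. Then $\min_a\sup_bF=\sup_b\min_aF$.
- **Change of measure** [19]. Consider an adaptive experiment with boundedly many rounds under two models $\mathbb P,\mathbb P'$. Let $N_a$ count uses of action $a$, and let $\mathrm{KL}_a$ be the relative entropy between its two observation laws. For any event $\mathcal E$ determined by the history,
$$\sum_a\mathbb E[N_a]\,\mathrm{KL}_a\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2.\tag{7}$$

**Accounting at the horizon.** Fix $\tau$ and consider the cycles begun in the first $\tau$ slots. Let $A_i$ be the arm of cycle $i$. Its *effective threshold* $\ell_i$ is the smaller of its threshold and the number of slots remaining. Both are determined before the cycle starts, so
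$$r^*\tau-\mathbb E\,\mathrm{Rew}_\pi[\tau]=\mathbb E\sum_id_{A_i}(\ell_i),\qquad \mathbb ED^+[\tau]=\mathbb E\sum_i\mathbb E_{A_i}B_{\ell_i}.\tag{8}$$
These identities also hold arm by arm.

Let $\varepsilon(l)=\mathbb E_*[C;C>l]$. The difference between $r^*(C\wedge l)-V_l$ and $X$ vanishes when $C\le l$. Otherwise it equals $(U-V_l)-r^*(C-l)\in[-C,C]$. Since $\mathbb E_*X=0$,
$$|d_{k^*}(l)|\le\varepsilon(l),\qquad\mathbb E_*B_l\le\bar au\,\varepsilon(l).\tag{9}$$

Let $\mathcal I$ be a set of these cycles that use $k^*$, with membership decided before each cycle starts. Let $Y_{\mathcal I}$ be the total full length of those that exceed their actual thresholds. A cycle exceeding $\ell_i$ exceeds either its actual threshold or the remaining time. Each value of the remaining time occurs at most once, and $\sum_{l\ge1}\varepsilon(l)\le\mathbb E_*C^2$. Hence
$$\mathbb E\sum_{i\in\mathcal I}\varepsilon(\ell_i)\le\mathbb EY_{\mathcal I}+4\sigma^2.\tag{10}$$

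Applying (8)–(10) to $\pi^{\rm opt}$ gives $|r^*\tau-\mathbb E\,\mathrm{Rew}_{\pi^{\rm opt}}[\tau]|\le4\sigma^2$. Therefore, for every $w\ge0$,
$$\Big|\mathrm{Loss}[\tau]-\mathbb E\sum_ig_{A_i}(\ell_i)\Big|\le4\sigma^2.\tag{11}$$

## APPENDIX B: PROOF OF LEMMA 1

Draw an infinite i.i.d. sequence of full cycles for each arm in advance. The $s$-th play of an arm uses its $s$-th cycle.

**Claim (1).** Until an arm is interrupted, its token count before play $s$ is
$$L-\max_{1\le i\le s}\sum_{t=i}^{s-1}(C_t-\mu).$$
A first interruption at play $s$ thus implies $\sum_{t=i}^s(C_t-\mu)>x/\theta$ for some $i\le s\le n$. For an arm in $\mathcal A_0$, the process $\exp(\theta\sum_{t=i}^s(C_t-\mu))$ is a supermartingale in $s$. Ville's inequality and a union bound over $i$ show that such a pair $(i,s)$ exists with probability at most $ne^{-x}=n^{-2}$. Call this event $\mathcal F_1$ when the arm is $k^*$.

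For $k^*$, we have $\mathbb E_*X=0$ and $|X|\le C$. By (2), for $0\le t\le1$,
$$\mathbb E_*e^{tX/\sigma}\le1+t^2\sum_{p\ge2}\frac{\mathbb E_*(C/\sigma)^p}{p!}\le e^{2t^2}.$$
Taking $t=1\wedge\sqrt{x/(2s)}$ gives
$$\mathbb P\Big(\sum_{i\le s}X_i>b(s)\Big)\le\exp\big(2st^2-t\sqrt{8sx}-tx\big)\le e^{-x}.$$
Let $\mathcal F_2$ be the event that this deviation occurs for some $s\le n$. Put $\mathcal F=\mathcal F_1\cup\mathcal F_2$, so that $\mathbb P(\mathcal F)\le2n^{-2}$.

Outside $\mathcal F$, arm $k^*$ stays active. A suspended arm is then never played again, so no arm is interrupted twice.

Finally, $Y\le nL\mathbb 1_{\mathcal F}+\sum_{i\le n}C_i\mathbb 1_{\{C_i>L\}}$, where the cycles are those of $k^*$. Using (2), $1/\theta\le L$ and $n\ge2$, we get
$$\mathbb EY\le2L/n+2L/n^2\le3L/n.$$

**Claim (2).** By conservation of tokens, the first $s$ plays of an active arm take at most $L+(s-1)\mu=x/\theta+s\mu$ slots. Let $N$ be the first $s$ with
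$$\sum_{i\le s}\big((C_i\wedge M_k)-\mu\big)>x/\theta.$$
The first $N$ cycles cannot all be completed while the arm is active. Outside $\mathcal F$, the arm is therefore played at most $N$ times, and $H_k\le x/\theta+\mu N$. The increments have mean at least $\mu$, so $\mu\,\mathbb EN\le x/\theta+M_k$. This proves the claim.

**Claim (3).** Outside $\mathcal F$, the index of $k^*$ is always at least $r^*$. An arm with $\rho_k<r^*$ is therefore never chosen. An arm with $s$ samples is chosen only if
$$\sum_{i\le s}X_i\le b(s)\le s\delta_k/4+y_k,\tag{12}$$
where the last step is the arithmetic–geometric mean inequality.

Let $N$ be the first $s$ with $\sum_{i\le s}((X_i\wedge M_k)-\delta_k/4)>y_k$. Then (12) fails at $s=N$, so the arm is played at most $N$ times. The first-passage bound gives $\mathbb EN\le4(y_k+M_k)/\delta_k$.

During play $s+1$, the arm's earlier cycles have total shortfall bounded by (12). The current cycle adds at most $L$. Thus, outside $\mathcal F$,
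$$R_k\le N\delta_k/4+y_k+L,\qquad H_k\le\sum_{i\le N}C_i.$$
Take expectations, using Wald's identity for the second bound. ∎

## APPENDIX C: PROOF OF THEOREM 1

Let $x_j,L_j$ be the parameters of epoch $j$. Epoch $j\ge2$ begins by time $\tau$ only if $n_{j-1}\le\tau$, so only epochs $j\le J$ matter. We have
$$\sum_{j\le J}x_j\le12\log\tau,\qquad\sum_{j\ge1}\frac{L_j}{n_j}\le\sigma\sum_{j\ge1}\frac{1+3\log n_j}{n_j}\le2\sigma,\qquad\sum_{j\ge1}\frac1{n_j}\le\frac12.\tag{13}$$

**Claim (1).** By Lemma 1(1), the expected number of interruptions in epoch $j$ is at most
$$K_0+Kn_j^{-2}+n_j\cdot2n_j^{-2}\le K_0+2K/n_j.$$
Summing gives the bound on $\mathbb EI[\tau]$. Each interrupted cycle lasts at most $L_j$ slots. By (13), the expected total duration of interrupted cycles in these epochs is at most $\Gamma(\tau)$. At most $\bar au$ packets arrive in each such slot, which gives the bound on $\mathbb ED[\tau]$.

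**Claim (2).** By (8) and (11) with $w=0$, the regret is at most $4\sigma^2$ plus the expected total shortfall. We bound the shortfall in three parts.

- Arm $k^*$ contributes at most $4\sigma^2+\sum_j3L_j/n_j\le4\sigma^2+6\sigma$, by (9), (10) and Lemma 1(1).
- On the failure events $\mathcal F$, the other arms together contribute at most $\sum_jn_jL_j\cdot2n_j^{-2}\le4\sigma$.
- Outside these events, Lemma 1 bounds the contribution in epoch $j$ by $2x_j/\theta+M_k$ for an unstable arm. For a stable suboptimal arm it gives $(16\sigma^2/\delta_k+3\sigma)x_j+M_k+\sigma$.

Sum over $j\le J$ using (13), and note that $8\sigma^2+10\sigma\le18\sigma^2$. ∎

## APPENDIX D: PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** We use the standard device of taking the norm, rather than its square, as Lyapunov function. If $\|\mathbf q[t]\|_2\ge2b_0/\epsilon$, then (3) and concavity of the square root give
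$$\mathbb E\big[\|\mathbf q[t+1]\|_2\mid\mathbf q[t]\big]\le\|\mathbf q[t]\|_2-\epsilon/4.$$
By optional stopping, the chain started at $\mathbf q$ reaches the finite set $\{\|\cdot\|_2<2b_0/\epsilon\}$ in mean time at most $4\|\mathbf q\|_2/\epsilon$. From that set it empties in bounded mean time. An interruption after $l$ slots leaves at most $\bar aul$ packets, so draining takes mean time at most $\kappa l$ for some constant $\kappa$.

Draining does not change the law of the sequence of decisions and feedback. The bound $j\le J$ and inequality (10) remain valid. The first identity in (8) gains the shortfall of the draining slots, which is at most one per slot. By Appendix C, the expected number of these slots is at most $\kappa\Gamma(\tau)$. ∎

**Corollary 2.** By dominated convergence, $\mathbb E_*e^{C/\sqrt{\psi(j)}}\le e$ for all large $j$. Lemma 1 applies to those epochs with $\sigma^2=\psi(j)\le\psi(\tau)$. The finitely many earlier epochs have bounded duration and finite $\mathbb EY$. In (10) and (11), replace $4\sigma^2$ by $\mathbb E_*C^2$. The sums in Appendix C then give the upper bounds.

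For the converse, take two arms with $C=1$ and rewards $1/2$ and $0$. Fix $t\in(0,1)$ and an integer $M>1/t$. In an alternative instance, the second arm instead produces, with probability $t$, a cycle of length $M$ with reward one per slot. It is then optimal, and the relative entropy per play is $-\log(1-t)$ at every threshold.

Apply (7) to $\mathcal E=\{T_2[\tau]<\tau/2\}$. Uniform goodness gives $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)=o(\tau^{a-1})$ for every $a>0$. Hence
$$\liminf_{\tau\to\infty}\frac{\mathbb ET_2[\tau]}{\log\tau}\ge\frac1{-\log(1-t)}.$$
Let $t\to0$ and use $\mathrm{Reg}[\tau]=\mathbb ET_2[\tau]/2$. ∎

## APPENDIX E: PROOF OF THEOREM 2

The arm used in a slot is determined before that slot's arrival and channel state. Arm 1 earns $1/4$ per slot in expectation. The reward of arm 2 is at most the number of its good slots. Since cycles start empty, it is also at most the number of arrivals in its slots. In $\Sigma_{7/8}$ the benchmark has bounded mean backlog, so it earns $\tau/2-O(1)$. It follows that
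$$\mathrm{Reg}[\tau]\ge\tfrac18\mathbb ET_2[\tau]\ \text{ in }\Sigma_{1/8},\qquad \mathrm{Reg}[\tau]\ge\tfrac14\mathbb ET_1[\tau]-O(1)\ \text{ in }\Sigma_{7/8}.\tag{14}$$
In both systems, the suboptimal arm therefore receives $O(\sqrt\tau)$ slots in expectation.

Draw in advance the arrival indicator $a_i$ and the good-channel indicator $G_i$ for the $i$-th slot given to arm 2. Put $\tau'=\lfloor\tau/2\rfloor$ and $n=\lfloor\frac14\log\tau\rfloor$. The event $\{T_2[\tau']<n\}$ is determined by $G_1,\dots,G_n$ and by variables having the same law in both systems. Each $G_i$ has likelihood ratio at most $7$. Markov's inequality gives
$$\mathbb P_{1/8}(T_2[\tau']<n)\le7^n\,\mathbb P_{7/8}(T_2[\tau']<n)\le\tau^{0.49}\,O(\tau^{-1/2})\to0.$$
Together with (14), this proves the regret bound.

In $\Sigma_{1/8}$, the following three events have probability tending to one:
$$T_2[\tau']\ge n,\qquad T_2[\tau]<\tau/2,\qquad\sum_{i\le s}(a_i-G_i)\ge s/4\ \text{ for all }s\ge n.$$
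The third follows from the strong law, since $\mathbb E[a_i-G_i]=3/8$. On their intersection, arm 1 serves some slot in $(\tau',\tau]$. At the start of that slot the queue is empty, and arm 2 has served $s\ge n$ slots. At least $s/4$ packets must have been dropped. Thus
$$\mathbb P_{1/8}\big(D[\tau]\ge\tfrac1{17}\log\tau\big)\to1,\tag{15}$$
which proves the packet-loss bound.

Finally, suppose $\mathbb ED[\tau]\le c\log\tau$ for all $\tau\ge2$, with $c$ a positive integer. Set $\tau_1=2$ and $\tau_{i+1}=\tau_i^{34c}$. Markov's inequality gives $\mathbb P(D[\tau_i]\ge2c\log\tau_i)\le1/2$. By (15), $\mathbb P(D[\tau_{i+1}]\ge2c\log\tau_i)\to1$. For large $i$, the interval $(\tau_i,\tau_{i+1}]$ therefore contains an interruption with probability at least $1/3$. There are $\Omega(\log\log\tau)$ such intervals before $\tau$. ∎

## APPENDIX F: PROOF OF THEOREM 3

### A. Two Duality Lemmas

Give $\{1,2,\dots,\infty\}$ its one-point compactification topology. The paths $(C,V)$ obeying (1) form a compact metrizable space in the product topology, and each $Z_l$ is continuous. The set $\mathcal M$ is convex and weakly compact, because $e^{\theta C}$ is lower semicontinuous.

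By (2), $\mathbb E_QU$ and $\mathbb E_QC$ are uniform limits on $\mathcal M$ of $\mathbb E_QV_l$ and $\mathbb E_Q[C\wedge l]$. They are therefore continuous on $\mathcal M$. Hence $\mathcal M(\rho)$ is compact and convex. For $\rho\le1$ it contains the point mass at $C=U=1$. By (6), each $\mathrm{KL}_{k,l}$ is convex and lower semicontinuous.

**Lemma 2.** *For $k\ne k^*$, we have $c_k<\infty$. For every real $c>c_k$, some test has level below $r^*$ and has, on arm $k$, gain above $1$ and cost below $c$.*

*Proof.* Suppose that $\min_{\mathcal M(r^*)}\mathrm{KL}_{k,l}=0$ for every $l$. Then for each $l$, some $Q\in\mathcal M(r^*)$ gives $Z_l$ the same law as $P_k$ does. By (2) and the comparison preceding (9),
$$\mathbb E_k[C\wedge l]\le\mu,\qquad d_k(l)\le(l+\theta^{-1})e^{-\theta(l-\mu)}.$$
Letting $l\to\infty$ shows that $k$ is stable with $\delta_k\le0$, a contradiction. Some threshold therefore has a positive minimum, and (4) is feasible.

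Take a feasible $\eta$ of cost below $c$, supported in $\{1,\dots,m\}$. Increase these $m$ coordinates slightly so that they are positive rationals, the cost stays below $c$, and $\min_{\mathcal M(r^*)}\sum_l\eta_l\mathrm{KL}_{k,l}>1$. Apply the minimax theorem to
$$F(Q,\varphi)=\sum_{l\le m}\eta_l\big(\mathbb E_k\varphi_l(Z_l)+1-\mathbb E_Qe^{\varphi_l(Z_l)}\big).$$
By (6), there are continuous $\varphi_l$ with $\min_{\mathcal M(r^*)}F>1$.

Let $\gamma=\sum_l\eta_l\mathbb E_k\varphi_l(Z_l)$. Since $\log y\le y-1$, we have $\gamma-\max_{\mathcal M(r^*)}\Lambda>1$. Adding a constant to $\varphi_1$ shifts $\gamma$ and $\Lambda$ equally. We may thus arrange that $\gamma>1$ and $\max_{\mathcal M(r^*)}\Lambda<0$. Both inequalities survive a sufficiently close approximation of $\varphi_l$ by members of $\Phi_l$.

The compact set $\{Q\in\mathcal M:\Lambda(Q)\ge0\}$ is disjoint from $\mathcal M(r^*)$. By continuity, all its members have rate strictly below some rational $\rho<r^*$. Condition (5) holds for this $\rho$. ∎

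**Lemma 3.** *Suppose $r^*<1$, $k\ne k^*$, $c_k>0$, and $g_k(l)\ge0$ for all $l$. For each $\epsilon>0$, there is $Q\in\mathcal M$ with rate strictly above $r^*$ such that*
$$c_k\,\mathrm{KL}_{k,l}(Q)\le(1+\epsilon)g_k(l)\quad\text{for all }l.$$

*Proof. Step 1: a law with rate at least $r^*$.* Let $p$ be a probability vector on $\{1,\dots,m\}$, and put $v=\min_{\mathcal M(r^*)}\sum_lp_l\mathrm{KL}_{k,l}$. If $v=\infty$, every positive multiple of $p$ is feasible in (4), contradicting $c_k>0$. If $0<v<\infty$, then $p/v$ is feasible. Hence
$$c_kv\le\sum_lp_lg_k(l),$$
and this also holds when $v=0$.

Define $\mathrm{KL}^{(m)}_{k,l}$ by restricting the first supremum in (6) to $\|\varphi\|_\infty\le m$. This function is finite, convex and lower semicontinuous, and it increases to $\mathrm{KL}_{k,l}$ as $m\to\infty$. Apply the minimax theorem to
$$\sum_{l\le m}p_l\big(c_k\mathrm{KL}^{(m)}_{k,l}(Q)-g_k(l)\big).$$
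It shows that the compact set
$$\{Q\in\mathcal M(r^*):c_k\mathrm{KL}^{(m)}_{k,l}(Q)\le g_k(l)\text{ for all }l\le m\}$$
is nonempty. These sets decrease with $m$. Any $Q_0$ in their intersection satisfies
$$c_k\mathrm{KL}_{k,l}(Q_0)\le g_k(l)\quad\text{for all }l.\tag{16}$$

*Step 2: only finitely many thresholds have zero cost.* If $k$ is stable, then $g_k(l)\ge d_k(l)\to\delta_k>0$. If $k$ is unstable, take $\varphi=\theta((C\wedge l)-\mu)$ in (6). With (16), this gives
$$g_k(l)\ge c_k\theta\big(\mathbb E_k[C\wedge l]-\mu\big)\to\infty.$$
Let $l_0$ be the largest $l$ with $g_k(l)=0$, or $l_0=0$ if there is none. In both cases $g_{\min}:=\inf_{l>l_0}g_k(l)>0$.

*Step 3: raising the rate.* Draw a cycle from $Q_0$. If $C>l_0$, keep its first $l_0$ slots and end it in slot $l_0+1$ with total reward $l_0+1$. The resulting law $Q_1$ obeys (1), and it belongs to $\mathcal M$ because no cycle is lengthened. For $l\le l_0$, it gives $Z_l$ the same law as $Q_0$.

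If $l_0=0$, the rate of $Q_1$ is $1>r^*$. Otherwise (16) shows that $Z_{l_0}$ has the same law under $Q_1$ and $P_k$. Therefore
$$\mathbb E_{Q_1}[U-r^*C]\ge-d_k(l_0)+(1-r^*)P_k(C>l_0).$$
Here $d_k(l_0)\le g_k(l_0)=0$. Also $P_k(C>l_0)>0$, since otherwise $g_k(l_0)=\delta_k>0$. So $Q_1$ again has rate above $r^*$.

For $t\in(0,1)$, the law $Q=(1-t)Q_0+tQ_1$ lies in $\mathcal M$ and has rate above $r^*$. Its relative entropies equal those of $Q_0$ for $l\le l_0$. For larger $l$, they exceed those of $Q_0$ by at most $-\log(1-t)$. Choose $t$ with $-c_k\log(1-t)\le\epsilon g_{\min}$. ∎

### B. Claim (1)

Fix real numbers $c_k'>c_k$ for $k\ne k^*$, and fix corresponding tests from Lemma 2. Call steps 1 and 2 of a stage *probing*. In stage $j$, probing takes at most
$$K(jm_j^2+h_jm_j)\ \text{ slots}.\tag{17}$$

*Step 1: pilot accuracy.* The pilot uses $O(m_j^2)$ averages. Each averages $j$ independent variables bounded in absolute value by $O(m_j)$. Let $\mathcal G_j$ be the event that all are within $j^{-1/4}$ of their means. Hoeffding's inequality gives $\mathbb P(\mathcal G_j^c)=O(e^{-j^{1/3}})$.

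The following statements hold uniformly on $\mathcal G_j$ for large $j$. Unstable arms are excluded from the definition of $\hat r$, while $k^*$ is included. The ratio of each stable arm is $r^{(k)}+o(1)$. By (2) and (9), the ratio of $k^*$ differs from $r^*$ by at most $2j^{-1/4}+\varepsilon(m_j)=o(1/m_j)$. Hence $|\hat r-r^*|=o(1/m_j)$.

For every test considered, the size bound now gives an error of $o(1)$ in estimated cost and $o(1/m_j)$ in estimated gain. This has three consequences.

- Every eligible test has level below $r^*$ and true gain at least $1+1/(2m_j)$.
- No test is eligible for $k^*$. Indeed, by (5) and Jensen's inequality, a test of level below $r^*$ has nonpositive gain on $k^*$.
- For $k\ne k^*$, the fixed test is eligible. The chosen test therefore has true cost at most $c_k'+o(1)$.

*Step 2: caps of suboptimal arms.* Condition on a pilot in $\mathcal G_j$, with $j$ large, and let $k\ne k^*$. Rounding the numbers of cycles changes the mean of $S$ by at most $m_j$. Hence $\mathbb ES\ge h_j+h_j/(4m_j)$.

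The sum $S$ has at most $h_jm_j$ independent terms, each bounded in absolute value by $m_j$. Hoeffding's inequality gives $\mathbb P(S<h_j)\le e^{-h_j/(32m_j^5)}$. Thus, unconditionally, $\mathbb P(\zeta_{k,j}\ge r^*)=O(e^{-j^{1/3}})$. A union bound gives
$$\mathbb P(\rho_k\ge r^*\text{ in stage }j)=O(je^{-j^{1/6}}).\tag{18}$$

*Step 3: cap of the optimal arm.* Suppose a test of level below $r^*$ is run on $k^*$ in stage $i$, after any history. By (5), allowing for rounding, $\mathbb Ee^S\le e^{m_i}$. The conditional probability that $\zeta_{k^*,i}<r^*$, given all earlier stages, is therefore at most $e^{m_i-h_i}$.

The cap is below $r^*$ only if this happens in every stage $i$ with $\sqrt j\le i\le j$. For large $j$,
$$\mathbb P(\rho_{k^*}<r^*\text{ in stage }j)\le\exp\Big(\sum_{\sqrt j\le i\le j}(m_i-h_i)\Big)\le e^{-j^3-j^2}.\tag{19}$$
Here we used $\sum_{i\le j}h_i\ge j^3+\frac32j^2$, $\sum_{i<\sqrt j}h_i=O(j^{3/2})$ and $\sum_{i\le j}m_i=O(j\log j)$.

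*Step 4: loss inside the epochs.* Each epoch uses fresh cycles, so Lemma 1 applies conditionally on its caps. By (18) and (19), the expected time spent on suboptimal arms in epoch $j$ is, for large $j$, at most
$$n_jL_je^{-j^3-j^2}+\frac{2L_j}{n_j}+O(je^{-j^{1/6}})\cdot O(j^3).$$
Since $L_j=O(j^3)$, this is summable. Each such slot contributes at most $1+w\bar au$ to the loss.

The optimal arm's cycles inside the epochs contribute at most
$$(1+w\bar au)\Big(4\sigma^2+\sum_j3L_j/n_j\Big)<\infty,$$
by (9), (10) and Lemma 1(1). All epochs together therefore contribute at most a constant to the sum in (11).

*Step 5: loss from probing.* We have $|g_k(l)|\le(1+w\bar au)l$. In stage $j$, the pilot, the rounding, and testing outside $\mathcal G_j$ thus contribute $o(h_j)$ in expectation. By Step 1, the expected cost of the complete probing in that stage is at most
$$h_j\Big(\sum_{k\ne k^*}c_k'+o(1)\Big).\tag{20}$$

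Let $j_\tau$ be the least $j$ with $n_j\ge\tau$, so that $j_\tau^3\sim\log\tau$. No later stage begins within $\tau$ slots. Stages $1,\dots,j_\tau-2$ take at most $O(j_\tau^4n_{j_\tau-2})=o(\tau)$ slots on every sample path, because $n_{j_\tau-1}<\tau$. For large $\tau$, their probing cycles are therefore unaffected by the horizon. By (17), probing in the last two stages contributes $o(\log\tau)$.

Summing (20) and using (11) gives
$$\limsup_{\tau\to\infty}\frac{\mathrm{Loss}[\tau]}{\log\tau}\le\sum_{k\ne k^*}c_k'.$$
Now let $c_k'\downarrow c_k$. Finally, (17) and Step 4 bound the expected time on suboptimal arms by $O(\log\tau\log\log\tau)$ on every instance. Algorithm 2 is thus uniformly good.

### C. Claim (2)

Let $N_{k,l}$ count the cycles of arm $k$ with effective threshold $l$. Fix $k\ne k^*$ with $c_k>0$, and take $Q$ from Lemma 3.

Form an alternative instance in which arm $k$ has path law $Q$. Given the path, draw each $B_l$ from a version of its conditional law given $Z_l$ under $P_k$, chosen to respect (1). The relative entropy of the observation $(Z_l,B_l)$ is then exactly $\mathrm{KL}_{k,l}(Q)$. The alternative satisfies Assumption 1, and its unique optimal arm is $k$.

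Let $\mathcal E=\{T_k[\tau]<\tau/2\}$. Uniform goodness gives $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)=o(\tau^{a-1})$ for every $a>0$. Apply (7) to the experiment with effective thresholds, which has at most $\tau$ rounds. With Lemma 3, we obtain
$$\sum_l\mathbb E[N_{k,l}]\,g_k(l)\ge\frac{c_k}{1+\epsilon}\sum_l\mathbb E[N_{k,l}]\,\mathrm{KL}_{k,l}(Q)\ge\frac{c_k}{1+\epsilon}(1-o(1))\log\tau.$$
Arm $k^*$ and the arms with $c_k=0$ contribute nonnegative amounts to (11). Sum over the arms and let $\epsilon\to0$.

### D. Claim (3)

Fix $(k,l)$ with $g_k(l)<0$. Add $h_jm_j$ plays of $(k,l)$ to the probing in stage $j$ of Algorithm 2, and ignore their feedback. The bound (17) changes only by a constant factor, so the meta-policy remains uniformly good. The right side of (20) gains the term $h_jm_jg_k(l)$. Since $m_j\to\infty$, the summation in Step 5 gives $\mathrm{Loss}[\tau]/\log\tau\to-\infty$. ∎
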